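# How Much Can Random Blocking Be Improved? A Sharp Bound for Balanced Block Schedules

Claude

*Autonomous unpublished manuscript*

**Abstract**

The sequential Monte Carlo (SMC) sampler of Herbst and Schorfheide (2013) mutates particles by splitting the parameters at random into equally sized blocks and updating each block once. We bound the gain from any other state-independent schedule that uses the same reversible block kernels and selects all blocks of that size equally often on average. For positive semidefinite kernels, such as Gibbs and Gaussian random-walk Metropolis updates, no such schedule reduces the long-run variance per update by more than a factor of four, up to a remainder governed by the variance under independent sampling. This holds for every posterior, square-integrable function, dimension, and number of blocks. A Gibbs sampler with two blocks per sweep shows that four cannot be lowered. With larger constants, the result covers the authors' mixture proposal when its first component has weight above one half. For blocks of size one and positive semidefinite kernels, it implies that random-permutation scans lose at most a factor of 4/3, to leading order, against independent random scans.

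JEL CLASSIFICATION: C11, C15, C63

KEY WORDS: Bayesian Computation, Gibbs Sampling, Lower Bounds, Random Blocking, Sequential Monte Carlo

## 1 Introduction

Posterior simulators for large dynamic stochastic general equilibrium (DSGE) models often update the parameters in blocks. Good blocks keep strongly dependent parameters together, but the dependence is rarely known before the model has been estimated. Chib and Ramamurthy (2010) therefore choose blocks at random. Herbst and Schorfheide (2013), henceforth HS, bring this idea to SMC. At each stage they draw a partition of the $d$ parameters into $B$ blocks of size $k$ and sweep through it. They report that their sampler failed on large models without random blocking and mixture proposals. Their limit theorems, however, do not assess the blocking scheme.

There are many alternatives. Blocks can be drawn independently, made to overlap, or taken from a combinatorial design, and a partition can be kept for many sweeps. Such choices can change the variance by an unbounded factor. This paper asks how much any of them can gain over the HS scheme. We call a state-independent schedule *balanced* if all blocks of size $k$ are used equally often on average. Every such schedule that ignores the labels of the parameters is balanced. Throughout, the block size and the reversible kernel assigned to each block are held fixed.

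We make three contributions. First, for positive semidefinite kernels and a chain started in stationarity, we identify a number $v_*(h)$ that bounds from below the long-run variance per update of every balanced schedule. We then prove that random partitions achieve a variance $v_{RP}(h)$ with

$$\sqrt{v_{RP}(h)}\le 2\sqrt{v_*(h)}+\sqrt{20B\,\mathbb V_\pi[h]}.$$

Here $B\,\mathbb V_\pi[h]$ would be the variance per update if each sweep delivered an independent posterior draw. When mixing is slow, the last term is negligible, and a balanced schedule can at best halve the numerical standard error.

Second, we transfer the comparison to SMC with fixed tuning parameters. Under regularity conditions, the same bound holds for the log weights accumulated without resampling along a fine tempering schedule. With a larger constant, a similar bound holds for the variance regenerated by one mutation step when all particles share a partition. The results extend to the HS mixture proposal with weight $\alpha>1/2$, with constants that depend on $\alpha$.

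Third, we construct a four-parameter posterior on which the factor of four is attained in the limit, using Gibbs updates and $B=2$. Two Gaussian examples show that the partition must be redrawn and that balance cannot be dropped.

The closest earlier work compares scan orders for a fixed list of blocks. Roberts and Rosenthal (2016) and He, De Sa, Mitliagkas, and Ré (2016) show that systematic and random scans can differ polynomially. Gaitonde and Mossel (2024) prove that a systematic scan can lose a factor of order $B^2$ per update, and that this order bounds the loss in spectral gap. Kwon (2026) compares deterministic and random scans for component-wise chains, and Mak and Hobert (2026) study when blocked Gibbs samplers inherit a spectral gap. Roberts and Sahu (1997) analyze randomly permuted scans for Gaussian targets. For a general target and a random order, the best guarantee we know credits a sweep only with its first update and so loses a factor of order $B$. Our constants are uniform in $B$ and $k$, and the blocks themselves may change between sweeps.

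A natural route to such a result would be the matrix inequality between sampling with and without replacement conjectured by Recht and Ré (2012). That conjecture is false (Lai and Lim, 2020; De Sa, 2020). We instead average a partial sweep conditional on the set of parameters already updated, which yields an exact energy identity. Our bounds on competing schedules use more familiar ideas. Theorem 1 is an elementary relative of the information bounds of Greenwood, McKeague, and Wefelmeyer (1998), and Theorem 3(i) is a variant of Gao's (2015) bound for products of projections. The main new results are Theorems 2 and 3(ii) and the example in Section 5.1.

Section 2 introduces notation and Section 3 describes the blocking schemes. Section 4 states the results, Section 5 presents the examples, and Section 6 concludes. The proofs for Section 4 are in the Appendix.

## 2 Block Metropolis-Hastings Updates

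Let $\pi$ be a posterior or tempered posterior for $\theta\in\mathbb R^d$, where $d=Bk$ and $B\ge2$. A *block* is a $k$-element subset of $\{1,\dots,d\}$. Each block $S$ comes with a $\pi$-reversible Markov kernel $K_S$ that updates $\theta_S$. We count cost in block updates. For a Metropolis-Hastings (MH) kernel, an update requires one likelihood evaluation.

All functions of $\theta$ are centered and square integrable under $\pi$, unless stated otherwise. We write $\langle g,h\rangle=\mathbb E_\pi[gh]$, so that $\|h\|^2=\mathbb V_\pi[h]$. Each $K_S$ is a self-adjoint contraction on this space. Define

$$A_S=I-K_S,\qquad H=\binom dk^{-1}\sum_S A_S .$$

Then $\langle h,A_Sh\rangle$ is half the mean squared change in $h$ caused by updating block $S$ in stationarity. Our benchmark is

$$v_*(h)=\sup_g\big\{2\langle h,g\rangle-\langle g,Hg\rangle\big\}=\langle h,H^{-1}h\rangle\in[0,\infty], \tag{1}$$

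where the last expression is defined through the spectral measure of $h$. If blocks are drawn independently and uniformly, the chain has kernel $I-H$, and the long-run variance of its sample average is $2v_*(h)-\mathbb V_\pi[h]$.

## 3 Blocking Schemes

### 3.1 Random Partitions

The following is Algorithm 2 of HS with $B=N_{blocks}$ and one sweep per stage ($M=1$), the value used in their applications.

**Algorithm 1 (Random-Partition Sweep)**

1. *Draw an ordered partition $(S_1,\dots,S_B)$ of $\{1,\dots,d\}$ into blocks, uniformly and independently of the past.*
2. *For $j=1,\dots,B$, update $\theta$ with $K_{S_j}$.*

Given the partition, a sweep has transition operator $T=K_{S_1}\cdots K_{S_B}$. Its average $Q=\mathbb E[T]$ is self-adjoint, because reversing the order of the blocks preserves their law. Let $\theta^{(i)}$ be the state after $i$ sweeps, with $\theta^{(0)}\sim\pi$. The long-run variance per update is

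$$v_{RP}(h)=\lim_{s\to\infty}sB\;\mathbb V\Big[\frac1s\sum_{i=1}^s h(\theta^{(i)})\Big]=B\int\frac{1+x}{1-x}\,\nu_h(dx), \tag{2}$$

where $\nu_h$ is the spectral measure of $h$ under $Q$ (Kipnis and Varadhan, 1986).

### 3.2 Balanced Schedules

A *schedule* of length $m$ is a random sequence of blocks $(S_1,\dots,S_m)$. It is drawn independently of the initial state and of the random numbers used within the updates. It is *balanced* if every block appears $m/\binom dk$ times in expectation. In that case

$$\mathbb E\sum_{t=1}^m A_{S_t}=mH .$$

The dependence among the $S_t$ is unrestricted. Balanced schedules include independent blocks, a random partition that is drawn once and reused, and deterministic cycles through all blocks. Any schedule becomes balanced if the parameters are first relabeled at random.

## 4 Theoretical Results

We need one condition, which excludes nearly periodic updates.

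**Assumption 1** *There is an $\eta\in[0,1)$ such that $\langle h,K_Sh\rangle\ge-\eta\|h\|^2$ for all $S$ and $h$.*

Put $\omega=(1+\eta)/(1-\eta)$. Positive semidefinite kernels have $\eta=0$ and $\omega=1$. This includes Gibbs updates, which are orthogonal projections. Proposition 1 below treats the HS kernel. We begin with the lower bound.

**Theorem 1** *[All Balanced Schedules] Suppose Assumption 1 holds. Let $\theta_0\sim\pi$, and generate $\theta_1,\dots,\theta_m$ with a balanced schedule. Let $w_0,\dots,w_m$ be real weights that sum to one and may depend on the schedule. Then $\bar h_m=\sum_t w_th(\theta_t)$ satisfies*

$$\mathbb V[\bar h_m]\ge(1-\eta)\,\langle h,(I+mH)^{-1}h\rangle .$$

*Hence $\liminf_{m\to\infty}m\,\mathbb V[\bar h_m]\ge(1-\eta)v_*(h)$ along any sequence of such schedules and weights.*

The weights allow for any fixed thinning or burn-in. The next theorem shows that random partitions come close to this bound. Define

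$$c_B=\sqrt{\frac{B-1}{12(B+1)}}+\frac1{B+1}\sqrt{\frac{B(B+4)}{12(B-1)}},\qquad C_B=2+8\omega c_B^2 . \tag{3}$$

**Theorem 2** *[Random Partitions] Under Assumption 1, for every $h$,*

$$\sqrt{v_{RP}(h)}\le\sqrt{C_B\,v_*(h)}+\sqrt{20\,\omega B\,\mathbb V_\pi[h]}. \tag{4}$$

*If $k=1$, the second summand of $c_B$ may be omitted. If $\eta=0$, then $C_B\le C_2=4$ for all $B$, and $C_B\to8/3$ as $B\to\infty$.*

For $\eta=0$, the block counts used in the DSGE applications of HS give $C_3<3.54$ and $C_6<3.20$. For $\eta=0$ and $k=1$, the constant is below $8/3$. Independent blocks have leading term $2v_*(h)$, so in this case a random-permutation scan loses at most a factor of $4/3$ against them as $v_*(h)/(B\,\mathbb V_\pi[h])\to\infty$.

We now turn to SMC. Let $\ell$ be the uncentered log likelihood and $\pi_\phi\propto e^{\phi\ell}p$ the tempered posterior under the prior $p$. HS use $\phi_n=\phi\big((n-1)/(N_\phi-1)\big)$ with $\phi(t)=t^\lambda$, and we take $\lambda\ge1$. Suppose each stage independently draws a balanced schedule of length $B$ from a fixed law. Let $P_\phi$ be the mutation kernel averaged over that law. Without resampling, a particle started from the prior accumulates the log weight

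$$\Lambda=\sum_{n=2}^{N_\phi}(\phi_n-\phi_{n-1})\,\ell(\theta_{n-1}).$$

Its variance is a standard measure of the efficiency of tempering (Neal, 2001). It does not depend on whether particles share their blocks.

**Corollary 1** *Suppose $\ell$ is bounded and Assumption 1 holds with the same $\eta$ for all $\phi\in[0,1]$. Consider Algorithm 1 and a competing balanced scheme. For both, suppose each $P_\phi$ is uniformly ergodic and $\phi\mapsto P_\phi(\theta,\cdot)$ is continuous in total variation, uniformly in $\theta$. Then $BN_\phi\mathbb V[\Lambda]$ converges as $N_\phi\to\infty$, to $\Gamma_{RP}$ and $\Gamma$ respectively, and*

$$\sqrt{\Gamma_{RP}}\le\sqrt{\frac{C_B}{1-\eta}\,\Gamma}+\sqrt{20\,\omega\,\Gamma_0},\qquad \Gamma_0=B\int_0^1\phi'(t)^2\,\mathbb V_{\pi_{\phi(t)}}[\ell]\,dt .$$

The constant $\Gamma_0$ is the limit obtained if every stage produces an independent draw from $\pi_\phi$.

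After resampling, mutation has a second task, which is to separate duplicated particles. Given the schedule, the average conditional variance of $h$ after mutation is $\|h\|^2-\|Th\|^2$. This is the first term of the variance formula in Theorem 3, case (a), of HS. When all particles share a schedule, as in HS, its mean is $\|h\|^2-\mathbb E\|Th\|^2$. When each particle draws its own schedule, it is $\|h\|^2-\|\mathbb E\,Th\|^2$. We compare both with

$$R(h)=\min_g\big\{\|h-g\|^2+B\langle g,Hg\rangle\big\}=\langle h,BH(I+BH)^{-1}h\rangle . \tag{5}$$

**Theorem 3** *[One Mutation Step] Suppose Assumption 1 holds, and let $T=K_{S_1}\cdots K_{S_B}$.*

*(i) For every balanced schedule of length $B$,*
$$\|h\|^2-\mathbb E\|Th\|^2\le\|h\|^2-\|\mathbb E\,Th\|^2\le4\omega R(h).$$

*(ii) For a random partition,*
$$\|h\|^2-\mathbb E\|Th\|^2\ge\frac{R(h)}{21\,\omega^2}.$$

Thus one shared partition regenerates a fixed fraction of the variance that any balanced schedule can regenerate, simultaneously for all $h$. We have not optimized these constants.

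The proof of (ii) applies to self-adjoint contractions on any Hilbert space that satisfy Assumption 1. Consider, for example, exact coordinate descent on $x'Gx$, where $G$ is positive definite with unit diagonal. The updates are projections in the $G$ inner product, and $BH=G$. A randomly permuted pass therefore multiplies the expected objective by at most $1-\lambda_{\min}(G)/42$. The general bound of Oswald and Zhou (2017) is $1-\lambda_{\min}(G)/(1+\lambda_{\max}(G))^2$, where $\lambda_{\max}(G)$ can be close to $d$.

It remains to verify Assumption 1 for the HS proposal. For a block with current value $x$, this proposal is

$$\alpha N(x,c^2\Sigma_S^*)+\tfrac{1-\alpha}2N\big(x,c^2\operatorname{diag}\Sigma_S^*\big)+\tfrac{1-\alpha}2N(\theta_S^*,c^2\Sigma_S^*). \tag{6}$$

**Proposition 1** *Let $\pi$ have a Lebesgue density. Fix $c>0$, $\theta^*$, a positive definite $\Sigma^*$, and $\alpha\in(1/2,1]$. The MH kernels with proposal (6) satisfy Assumption 1 with $\eta=\sqrt{2(1-\alpha)}$.*

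The pure random walk, $\alpha=1$, has $\eta=0$. For the HS values $\alpha=0.9$ and $B\in\{3,6\}$, the leading factor $C_B/(1-\eta)$ is below 11.

## 5 Examples

All three examples use Gibbs updates, so $\eta=0$.

### 5.1 A Posterior That Attains the Factor of Four

Let $d=4$ and $B=k=2$. Place the parameters at the corners of a square, and give them independent uniform priors on $[0,4)$. The integer part of each parameter encodes two signs, one for each adjacent edge. The likelihood is zero unless the two endpoints of every edge assign it the same sign. In that case, with edge signs $s_1,\dots,s_4$ in cyclic order, it equals

$$1+\rho s_1s_2s_3s_4,\qquad 0<\rho<1.$$

The six blocks are the four edges and the two diagonals. Updating an edge redraws its sign given the other three signs. Updating a diagonal changes no sign.

Put $u=s_1s_3$ and $w=s_2s_4$. These functions have mean zero, variance one, and correlation $\rho$. Their span is invariant under all updates. On this span, edges 1 and 3 act as the orthogonal projection $\Pi_w$ onto $w$, edges 2 and 4 act as $\Pi_u$, and the diagonals act as the identity. Hence $H=(2I-\Pi_u-\Pi_w)/3$ there, with eigenfunctions $u\pm w$ and eigenvalues $(1\mp\rho)/3$. Since $\|(u\pm w)/2\|^2=(1\pm\rho)/2$,

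$$v_*(u)=3\,\frac{1+\rho^2}{1-\rho^2}.$$

Complementary blocks act as the same projection, so the second update of a sweep has no further effect on this span. Thus $Q=I-H$ on the span, and (2) gives

$$v_{RP}(u)=4v_*(u)-2 .$$

Now cycle through edge 1, edge 2, one diagonal, edge 3, edge 4, and the other diagonal. Any whole number of cycles is balanced. Record $u$ after every third update. The recorded sequence has lag-$q$ autocovariance $\langle u,(\Pi_w\Pi_u)^qu\rangle=\rho^{2q}$. Its long-run variance per update is therefore exactly $v_*(u)$.

This schedule attains the limit in Theorem 1, and its gain over random partitions tends to four as $\rho\to1$. The constant $C_2=4$ cannot be reduced, even if the constant 20 in (4) is enlarged.

### 5.2 Reusing a Partition

Let $k\ge2$. Take a $N(0,I_d)$ prior and observe $\sum_i\theta_i$ with Gaussian noise of precision $\tau$. Suppose the observation is zero, and let $h=\theta_1-\theta_2$.

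Given the parameters outside $S$, each parameter in $S$ has conditional mean $-\tau(1+k\tau)^{-1}\sum_{j\notin S}\theta_j$. Averaging over $S$ shows that $h$ is an eigenfunction of $I-H$ with eigenvalue

$$\Big(1-\frac kd\Big)\Big(1+\frac{k\tau}{(1+k\tau)(d-1)}\Big)\le\frac{d-k}{d-1}.$$

Since $\mathbb V_\pi[h]=2$, we get $v_*(h)\le2(d-1)/(k-1)\le4B$. Theorem 2 gives $v_{RP}(h)\le107B$ for every $\tau$.

Suppose instead that one random partition is used for all sweeps. With probability at least $1/2$, it separates parameters 1 and 2. On this event, let $g$ be the sum of the parameters in the block containing parameter 1. Then $\langle h,g\rangle=1$. Moreover, $\langle g,A_Sg\rangle$ is at most $1/\tau$ for that block and zero for the others. Applying inequality (8) below to multiples of $g$ yields

$$\liminf_{m\to\infty}m\,\mathbb V[\bar h_m]\ge B\tau/2 .$$

Balanced schedules can thus be arbitrarily far from the bound that Algorithm 1 nearly attains. When $M>1$, HS use the same partition for all $M$ sweeps of a stage. The example suggests redrawing it for each sweep.

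### 5.3 Knowing the Right Blocks

Let the parameters form $B$ groups of size $k$. Under $\pi$, let $\theta_i=z_b+\sigma\epsilon_i$ for $i$ in group $b$, where all $z_b$ and $\epsilon_i$ are independent standard normal variables. Take $h=\theta_1$.

Unless $S$ is the group containing parameter 1, some member of that group lies outside $S$, and then $\langle h,A_Sh\rangle\le2\sigma^2$. By (1),

$$v_*(h)\ge\frac{\|h\|^4}{\langle h,Hh\rangle}\ge\frac{\|h\|^4}{\binom dk^{-1}\|h\|^2+2\sigma^2}\longrightarrow\binom dk\quad\text{as }\sigma\to0 .$$

A sweep through the true groups gives independent draws, with variance per update $B(1+\sigma^2)$. An unbalanced schedule that uses knowledge of the posterior can therefore gain a factor approaching at least $\binom dk/B$.

## 6 Conclusion

For fixed positive semidefinite block kernels and slow mixing, random partitions are within a factor of four of every balanced schedule. No smaller constant holds uniformly in the number of blocks. Larger gains require different kernels, a different block size, or blocks chosen with information about the posterior or the current state.

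We have established sharpness only for $B=2$, and with Gibbs updates. The optimal constants for $B\ge3$, for the mixture proposal, and in Theorem 3 remain open.

## Appendix: Proofs

We repeatedly use the following consequences of Assumption 1:

$$0\preceq A_S\preceq(1+\eta)I,\qquad I-K_S^2\succeq(1-\eta)A_S,\qquad (1-\eta)^{-1}\le\omega. \tag{7}$$

We abbreviate $K_{S_j}$ and $A_{S_j}$ by $K_j$ and $A_j$.

### A.1 Proof of Theorem 1

Condition on the schedule. Define $u_m=w_mh$ and $u_{t-1}=w_{t-1}h+K_tu_t$. Telescoping gives

$$\bar h_m=u_0(\theta_0)+\sum_{t=1}^m\big[u_t(\theta_t)-K_tu_t(\theta_{t-1})\big],\qquad h=u_0+\sum_{t=1}^mA_tu_t .$$

The bracketed terms are martingale differences, and each $\theta_t$ has law $\pi$. Hence

$$\mathbb E[\bar h_m^2\mid S_1,\dots,S_m]=\|u_0\|^2+\sum_t\langle u_t,(I-K_t^2)u_t\rangle\ge(1-\eta)\Big[\|u_0\|^2+\sum_t\langle u_t,A_tu_t\rangle\Big].$$

For a positive semidefinite operator $A$, we have $\langle u,Au\rangle\ge2\langle Au,g\rangle-\langle g,Ag\rangle$. Applying this to every term gives, for any $g$,

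$$\mathbb E[\bar h_m^2\mid S_1,\dots,S_m]\ge(1-\eta)\Big[2\langle h,g\rangle-\|g\|^2-\sum_t\langle g,A_tg\rangle\Big]. \tag{8}$$

The conditional mean of $\bar h_m$ is zero. Take $g=(I+mH)^{-1}h$ and average over the schedule to obtain the first claim. The second follows by monotone convergence in the spectral representation. $\square$

### A.2 Functions of Random Subsets

We use the standard decomposition of functions on the $a$-element subsets of $\{1,\dots,d\}$; see Filmus (2016). Under the uniform law, this space is the orthogonal sum of *levels* $l=0,\dots,\min(a,d-a)$. Level $l$ is spanned by the relabelings of

$$\chi_l(U)=\prod_{i=1}^l\big(\mathbf 1\{2i-1\in U\}-\mathbf 1\{2i\in U\}\big).$$

Level 0 consists of the constants, and levels outside the stated range are zero. Taking complements preserves levels, since $\chi_l(U^c)=(-1)^l\chi_l(U)$. The decomposition extends coordinatewise to functions with values in a Hilbert space.

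**Lemma 1** *Let $U\subseteq U'$ be a uniform nested pair of sets with sizes $a\le b$, where $a<d$ and $b>0$. Conditional expectation in either direction maps level $l$ into level $l$. For $l\ge1$, its norm on that level is at most*
$$\left(\frac{a(d-b)}{b(d-a)}\right)^{l/2}.$$

**Proof.** If $U'$ contains both or neither element of one of the $l$ pairs, symmetry gives $\mathbb E[\chi_l(U)\mid U']=0$. Otherwise, $\chi_l(U)$ equals $\chi_l(U')$ when $U$ retains all $l$ selected elements, and is zero when it does not. The reverse direction follows by taking complements. Thus the maps vanish on levels that are absent from either space. On the remaining levels, with $(a)_l$ denoting the falling factorial,

$$\mathbb E[\chi_l(U)\mid U']=\frac{(a)_l}{(b)_l}\chi_l(U'),\qquad \mathbb E[\chi_l(U')\mid U]=\frac{(d-b)_l}{(d-a)_l}\chi_l(U). \tag{9}$$

The two maps are adjoint. Their composition multiplies level $l$ by the product of the two coefficients in (9), which is therefore the squared norm. Finally, $(a)_l/(b)_l\le(a/b)^l$, and likewise for the second coefficient. $\square$

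Now let $(S_1,\dots,S_B)$ be a uniform ordered partition, and put $U_j=S_1\cup\dots\cup S_j$. For $j=0,\dots,B$, let $F_j$ be any Hilbert-valued function of $U_j$. Both $F_0$ and $F_B$ are nonrandom. Define

$$\mu_j=\mathbb EF_j,\quad V_j=\mathbb E\|F_j-\mu_j\|^2,\quad D_j=F_j-F_{j-1},\quad \mathcal D=\sum_{j=1}^B\mathbb E\|D_j\|^2,$$

$$F_j^-(S)=\mathbb E[F_j\mid S_j=S],\qquad F_j^+(S)=\mathbb E[F_j\mid S_{j+1}=S].$$

For a function $\psi$ of a uniform block $S$, write $|\psi|=(\mathbb E\|\psi(S)\|^2)^{1/2}$. Put $\kappa_j=j/[(B-j)(B-1)]$ for $j<B$.

**Lemma 2**

*(a) For $0\le j<B$, $\;|F_j^+-\mu_j|^2\le\kappa_jV_j$.*

*(b) For $1\le j\le B$, $\;V_j\le(B/2)\,\mathbb E\|D_j\|^2$.*

*(c) Define $r_j$ for $0\le j\le B$ by*
$$\frac jBF_j^-+\Big(1-\frac jB\Big)F_j^+=\mu_j+r_j, \tag{10}$$
*omitting terms with coefficient zero. Then*
$$\sum_{j=0}^B|r_j|\le\sqrt{\frac{(B+4)\,\mathcal D}{12(B-1)}}.$$
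*If $k=1$, all $r_j$ vanish.*

**Proof.** Part (a) is Lemma 1 applied to $S_{j+1}\subseteq U_j^c$.

For the pair $U_{j-1}\subseteq U_j$, the ratio in Lemma 1 is

$$\frac{(j-1)(B-j)}{j(B-j+1)}=1-\frac1{p_j},\qquad p_j=\frac{j(B+1-j)}B\le\frac B2 .$$

Since $F_{j-1}$ is a function of $U_{j-1}$,

$$\mathbb E\|D_j\|^2\ge\mathbb E\big\|F_j-\mathbb E[F_j\mid U_{j-1}]\big\|^2\ge V_j/p_j .$$

This proves (b).

For (c), note that $r_0=r_B=0$, and fix $0<j<B$. By (9),

$$\mathbb E[\chi_1(U_j)\mid S_j=S]=\frac{B-j}{B-1}\chi_1(S),\qquad \mathbb E[\chi_1(U_j)\mid S_{j+1}=S]=-\frac j{B-1}\chi_1(S).$$

Level 1 therefore cancels in (10). If $k=1$, functions of a block have no higher levels, so $r_j=0$.

In general, let $W_j$ be the mean squared norm of the part of $F_j$ in levels two and above. Applying Lemma 1 to $S_j\subseteq U_j$ and to $S_{j+1}\subseteq U_j^c$ gives

$$|r_j|\le\Big[\frac jB\kappa_{B-j}+\frac{B-j}B\kappa_j\Big]\sqrt{W_j}=\frac{\sqrt{W_j}}{B-1}.$$

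By Lemma 1, different levels of $F_{j-1}$ and $F_j$ are orthogonal, and their parts in levels two and above have correlation at most $1-1/p_j$. Hence

$$\mathbb E\|D_j\|^2\ge W_{j-1}+W_j-2\Big(1-\frac1{p_j}\Big)\sqrt{W_{j-1}W_j}\ge\frac{W_{j-1}+W_j}{p_j}.$$

It follows that $\sqrt{W_{j-1}}+\sqrt{W_j}\le(2p_j\mathbb E\|D_j\|^2)^{1/2}$. The factor 2 can be dropped for $j=1$ and $j=B$, because $W_0=W_B=0$. Also $p_1=p_B=1$ and $\sum_jp_j=(B+1)(B+2)/6$. Summing over $j$ and using Cauchy–Schwarz,

$$2\sum_j\sqrt{W_j}\le\Big(\frac{(B+1)(B+2)}3-2\Big)^{1/2}\sqrt{\mathcal D}=\sqrt{\frac{(B+4)(B-1)\,\mathcal D}3}.$$

Dividing by $2(B-1)$ proves (c). $\square$

### A.3 Proof of Theorem 2

The key lemma says that a function whose norm is nearly preserved by $Q$ is close to a function that changes little under a typical block update.

**Lemma 3** *Under Assumption 1, let $f$ be given and put $\mathcal E=\|f\|^2-\|Qf\|^2$. There is a function $g$ with*
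$$B\langle g,Hg\rangle\le\frac{C_B}4\,\mathcal E,\qquad\|f-g\|^2\le5\omega\mathcal E .$$

**Proof.** Set $f_0=f$, $f_j=K_jf_{j-1}$, and $F_j=\mathbb E[f_j\mid U_j]$. Then $F_0=f$, and $F_B=Qf$ by reversal symmetry. We use the notation of Section A.2, together with

$$Y_j=\tfrac12(F_{j-1}+F_j),\qquad\mathcal P=\sum_{j=1}^B\mathbb E\langle Y_j,A_jY_j\rangle,\qquad|\psi|_A^2=\mathbb E\langle\psi(S),A_S\psi(S)\rangle .$$

The seminorm $|\cdot|_A$ satisfies $|\psi|_A\le\sqrt{1+\eta}\,|\psi|$. For a nonrandom $g$, we have $|g|_A^2=\langle g,Hg\rangle$.

*Step 1: an energy identity.* Given $U_{j-1}$, the earlier blocks are independent of $S_j$. Therefore

$$F_j=\mathbb E[K_jF_{j-1}\mid U_j], \tag{11}$$

and so $\mathbb E\|F_j\|^2=\mathbb E\langle F_j,K_jF_{j-1}\rangle$. It follows that

$$\begin{aligned}
\mathbb E\|F_{j-1}\|^2-\mathbb E\|F_j\|^2&=\mathbb E\big[\|D_j\|^2+2\langle F_j,A_jF_{j-1}\rangle\big]\\
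&=\mathbb E\big[2\langle Y_j,A_jY_j\rangle+\langle D_j,(I-\tfrac12A_j)D_j\rangle\big].
\end{aligned}$$

By (7), each of these differences is nonnegative, and their sum satisfies

$$\mathcal E\ge2\mathcal P+\frac{1-\eta}2\,\mathcal D . \tag{12}$$

*Step 2: the function $g$.* Define

$$\psi(S)=\frac1B\sum_{j=1}^B\mathbb E[Y_j\mid S_j=S],\qquad g=\mathbb E\,\psi(S).$$

Jensen's inequality gives $|\psi|_A^2\le\mathcal P/B$. With $t_j=j/(B+1)$, write

$$Y_j=(1-t_j)F_{j-1}+t_jF_j+(\tfrac12-t_j)D_j .$$

Collecting the terms in each $F_j$ and using (10) yields

$$\psi(S)=\frac1{B+1}\sum_{j=0}^B\big(\mu_j+r_j(S)\big)+\frac1B\sum_{j=1}^B(\tfrac12-t_j)\,\mathbb E[D_j\mid S_j=S].$$

The mean $g$ is the constant closest to $\psi$ in $|\cdot|$, and $\sum_j(\frac12-t_j)^2=B(B-1)/[12(B+1)]$. Lemma 2(c) and Cauchy–Schwarz therefore give

$$\sqrt B\,|\psi-g|\le c_B\sqrt{\mathcal D}.$$

The second summand of $c_B$ comes from the $r_j$ and is absent when $k=1$. By the triangle inequality, Cauchy–Schwarz, and (12),

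$$\sqrt B\,|g|_A\le\sqrt{\mathcal P}+c_B\sqrt{(1+\eta)\mathcal D}\le\big(\tfrac12+2\omega c_B^2\big)^{1/2}\sqrt{\mathcal E}.$$

This is the first assertion.

*Step 3: the distance from $f$ to $g$.* Put

$$x_j=\mathbb E\langle F_j,A_{j+1}F_j\rangle,\qquad y_j=\mathbb E\langle F_j,A_jF_j\rangle,\qquad b_j=\langle\mu_j,H\mu_j\rangle,$$

with $x_B=y_0=0$. The parallelogram identity and (12) give

$$\sum_{j=0}^B(x_j+y_j)\le2\mathcal P+\frac{1+\eta}2\mathcal D\le\omega\mathcal E .$$

By (10) and Jensen's inequality, $\sqrt{b_j}\le\sqrt{x_j+y_j}+\sqrt{1+\eta}\,|r_j|$. Lemma 2(c) gives $\sum_j|r_j|\le\sqrt{\mathcal D/2}$ for $B\ge2$. Minkowski's inequality then yields

$$\sum_{j=0}^Bb_j\le4\omega\mathcal E . \tag{13}$$

By (11), $f-\mu_j=\sum_{i=1}^j\mathbb E[A_iF_{i-1}]$. Each $S_i$ is uniform, so

$$|\langle f-\mu_j,\mu_j\rangle|\le\sum_{i=1}^j\sqrt{x_{i-1}b_j}\le\sqrt{\omega\mathcal E\,jb_j}.$$

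Step 1 also gives $\|f\|^2-\|\mu_j\|^2\le\mathcal E+V_j$. Using

$$\|f-\mu_j\|^2=\|f\|^2-\|\mu_j\|^2-2\langle f-\mu_j,\mu_j\rangle, \tag{14}$$

we obtain $\|f-\mu_j\|^2\le\mathcal E+V_j+2\sqrt{\omega\mathcal E\,jb_j}$.

Finally, $g=\sum_jq_j\mu_j$, where $q_0=q_B=1/(2B)$ and $q_j=1/B$ otherwise. These weights sum to one and satisfy $\sum_jjq_j=B/2$. Convexity, Lemma 2(b), Cauchy–Schwarz, and (12)–(13) give

$$\|f-g\|^2\le\mathcal E+\frac{\mathcal D}2+2\sqrt{\omega\mathcal E}\,\sqrt{\frac B2\cdot\frac{4\omega\mathcal E}B}\le(2+2\sqrt2)\,\omega\mathcal E\le5\omega\mathcal E.\qquad\square$$

To prove (4), assume $v_*(h)<\infty$. By (1), $\langle h,g\rangle^2\le v_*(h)\langle g,Hg\rangle$ for all $g$. Lemma 3 then gives, for every $f$,

$$\langle h,f\rangle\le a\,\langle f,(I-Q^2)f\rangle^{1/2},\qquad a=\sqrt{\frac{C_Bv_*(h)}{4B}}+\sqrt{5\omega}\,\|h\| .$$

Take $f=(\delta I+I-Q^2)^{-1}h$ with $\delta>0$. Then $\langle f,(I-Q^2)f\rangle\le\langle h,f\rangle$, so $\langle h,f\rangle\le a^2$. Letting $\delta\downarrow0$ gives $\int(1-x^2)^{-1}\nu_h(dx)\le a^2$. Since $(1+x)/(1-x)\le4/(1-x^2)$, equation (2) yields $v_{RP}(h)\le4Ba^2$, which is (4).

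For the constants, direct calculation gives $c_2=1/2$ and $c_3<0.44$. For $B\ge4$, the first summand of $c_B$ is below $1/\sqrt{12}<0.29$, and the second is decreasing in $B$ and below $0.19$. Thus $c_B\le1/2$ for all $B$, and $c_B^2\to1/12$. $\square$

### A.4 Proof of Theorem 3

Reversing a schedule preserves balance and preserves the law of a random partition. We may therefore write $Th=f_B$, where $f_0=h$ and $f_j=K_jf_{j-1}$. Put

$$\varepsilon=\|h\|^2-\mathbb E\|Th\|^2,\qquad e_j=\mathbb E\langle f_j,A_{j+1}f_j\rangle .$$

By (7), $\sum_{j=0}^{B-1}e_j\le\omega\varepsilon$. Also $h-f_j=\sum_{i<j}A_{i+1}f_i$.

*Part (i).* The first inequality is Jensen's. For the second, let $a=\mathbb E\langle h-Th,h\rangle$, so that $2a=\varepsilon+\mathbb E\|h-Th\|^2$. Let $g$ attain the minimum in (5), and split $h=g+(h-g)$. Balance and Cauchy–Schwarz give

$$a\le\sqrt{\omega\varepsilon}\,\sqrt{B\langle g,Hg\rangle}+\big(\mathbb E\|h-Th\|^2\big)^{1/2}\|h-g\|\le\sqrt{2\omega a\,R(h)}.$$

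Hence $\|h\|^2-\|\mathbb E\,Th\|^2\le2a\le4\omega R(h)$.

*Part (ii).* Put $\mu_j=\mathbb Ef_j$, $b_j=\langle\mu_j,H\mu_j\rangle$, and $z_j=\mathbb E\|f_j-\mu_j\|^2$. For scalars $u,v$ and $0\le s<2$, Cauchy–Schwarz gives

$$\big((1-s)u-sv\big)^2\le u^2+\frac s{2-s}v^2 .$$

Apply this, through the spectral theorem for $A_{j+1}$, to

$$f_{j+1}-\mu_j=(I-A_{j+1})(f_j-\mu_j)-A_{j+1}\mu_j .$$

Since $S_{j+1}$ is uniform, we get

$$z_{j+1}\le\mathbb E\|f_{j+1}-\mu_j\|^2\le z_j+\frac{b_j}{1-\eta}. \tag{15}$$

With $F_j=\mathbb E[f_j\mid U_j]$, we have $F_j^+(S)=\mathbb E[f_j\mid S_{j+1}=S]$, $|F_j^+|_A^2\le e_j$, and $V_j\le z_j$. Lemma 2(a) therefore gives

$$\sqrt{b_j}\le\sqrt{e_j}+\sqrt{(1+\eta)\kappa_jz_j}. \tag{16}$$

Let $J=1+\lfloor(B-1)/(2\omega)\rfloor$ and $\mathcal B=\sum_{j<J}b_j$. Then $J\le(B+1)/2$ and $B\le3\omega J$. For $j<J$ we have $\kappa_j\le2j/(B^2-1)$, so

$$\sum_{j<J}\kappa_j\le\frac{J(J-1)}{B^2-1}\le\frac1{4\omega}.$$

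By (15), $z_j\le\mathcal B/(1-\eta)$ for $j<J$. Minkowski's inequality in (16) gives $\sqrt{\mathcal B}\le\sqrt{\omega\varepsilon}+\frac12\sqrt{\mathcal B}$, that is, $\mathcal B\le4\omega\varepsilon$.

Choose $j<J$ with $b_j\le\mathcal B/J$. Then

$$Bb_j\le12\omega^2\varepsilon,\qquad\|h\|^2-\|\mu_j\|^2\le\varepsilon+z_j\le5\omega^2\varepsilon,\qquad|\langle h-\mu_j,\mu_j\rangle|\le\sqrt{\omega\varepsilon\,jb_j}\le2\omega\varepsilon .$$

Identity (14) gives $\|h-\mu_j\|^2\le9\omega^2\varepsilon$. Taking $g=\mu_j$ in (5) yields $R(h)\le21\omega^2\varepsilon$. $\square$

### A.5 Proof of Corollary 1

Consider either scheme. The Dobrushin coefficient of $P_\phi^s$ is continuous in $\phi$ and decreases to zero as $s\to\infty$. By compactness, one value of $s$ makes it at most $1/4$ for all $\phi$. For large $N_\phi$, uniform continuity implies that any $s$ consecutive mutation kernels have coefficient at most $1/2$. Since $\ell$ is bounded, the covariances of $\ell(\theta_n)$ decay geometrically in the lag, uniformly in $n$ and large $N_\phi$.

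Let $n/N_\phi\to t\in(0,1)$. Any fixed number of kernels around stage $n$ converge uniformly to $P_{\phi(t)}$. By uniform ergodicity, the law of $\theta_n$ converges to $\pi_{\phi(t)}$, and each fixed-lag covariance converges to its stationary value under $P_{\phi(t)}$. Dominated convergence gives

$$BN_\phi\mathbb V[\Lambda]\longrightarrow\int_0^1\phi'(t)^2\,v_{\phi(t)}\,dt,$$

where $v_\phi$ is the scheme's long-run variance per update for $\ell$ under $\pi_\phi$. Concatenations of balanced schedules are balanced. Apply Theorems 1 and 2 at each $\phi$, and then Minkowski's inequality. $\square$

### A.6 Proof of Proposition 1

Fix the parameters outside $S$, and let $\varpi$ be the conditional density of the block. Write the proposal density as $q(x,y)=s(x-y)+\beta q_0(y)$. Here $\beta=(1-\alpha)/2$, $q_0$ is a density, and $s$ is a nonnegative combination of centered Gaussian densities. Define

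$$\Phi(x,y)=\min\{\varpi(x)q(x,y),\varpi(y)q(y,x)\}.$$

Rejections contribute a nonnegative term to the quadratic form of the kernel. It therefore suffices to bound $\iint u(x)u(y)\Phi(x,y)\,dx\,dy$ from below for $u\in L^2(\varpi)$.

Split $\Phi=\Phi_0+\Phi_1$, where $\Phi_0(x,y)=s(x-y)\min\{\varpi(x),\varpi(y)\}$. The first part is positive semidefinite by a standard argument (Baxendale, 2005). With $u_t=u\mathbf 1\{\varpi>t\}$,

$$\iint u(x)u(y)\Phi_0\,dx\,dy=\int_0^\infty\!\!\iint u_t(x)s(x-y)u_t(y)\,dx\,dy\,dt\ge0,$$

because $s$ has a nonnegative Fourier transform.

The remainder is symmetric and satisfies

$$0\le\Phi_1\le\beta\max\{\varpi(x)q_0(y),\varpi(y)q_0(x)\}.$$

Let $\Phi_2$ be its restriction to $\{\varpi(x)q_0(y)\ge\varpi(y)q_0(x)\}$. Then $\int\Phi_2\,dy\le\beta\varpi(x)$ and $\int\Phi_2\,dx\le\varpi(y)$. By symmetry and Cauchy–Schwarz,

$$\Big|\iint u(x)u(y)\Phi_1\Big|\le2\iint|u(x)|\,|u(y)|\,\Phi_2\le2\sqrt\beta\int u^2\varpi .$$

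Integrating over the parameters outside $S$ gives Assumption 1 with $\eta=2\sqrt\beta=\sqrt{2(1-\alpha)}$. $\square$
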